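\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\usepackage[end]{algpseudocode}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{fact}{\textbf{Fact}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\title{The Price of Channel Memory in Online Learning for Opportunistic Spectrum Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opportunistic spectrum access over unknown channels is commonly modeled as a non-Bayesian restless bandit. A player selects $K$ of $N$ arms in each slot and is compared with a genie that keeps to the best $K$ arms. Logarithmic regret bounds for this problem rest on mixing assumptions. We determine what memory costs when the channels do not react to the player. We propose a banked exploration and exploitation (BEE) algorithm, which needs no prior knowledge, and bound its regret on every individual reward sequence. The bound says that regret against an arm is large only while another arm's cumulative reward stays close to its own. For $K=1$ this has three consequences. First, if the autocovariance of the rewards is at most a non-increasing function $\gamma$, the optimal regret after $n$ slots has order $\ln n+\sum_{l\le n}\gamma(l)/\sqrt l$, for fixed $N$ and gap $\Delta$. Under power-law decay $l^{-\alpha}$, logarithmic regret is therefore possible exactly when $\alpha\ge1/2$. Second, for Markov channels with bias at most $C$, we find the minimax regret in $n,N,\Delta,C$ up to universal constants: memory adds only $\sqrt{NC/\Delta}$ to the logarithmic regret of independent rewards. Third, BEE has regret $O(\ln n)$ on every sequence in which one arm eventually leads linearly, and $O(\sqrt{Nn})$ on all sequences. We also extend BEE to multiple plays.
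\end{abstract}

\section{Introduction}
In a multi-armed bandit problem, a player repeatedly selects $K$ of $N$ arms and sees only the rewards of the selected arms. In the restless version, every arm keeps evolving whether or not it is selected. This is the position of a secondary user who senses channels occupied by primary users. When the dynamics are unknown, performance is usually measured by \emph{weak regret}, the loss relative to a genie that always plays the $K$ arms of highest mean.

Dai, Gai and Krishnamachari~\cite{DGK} sought to learn such channels with as little information as possible. With no prior knowledge, their CEE algorithm has regret $O(G(n)\ln n)$ for any prescribed divergent $G$. They also aimed at bounds free of the eigenvalues of the transition matrices. This raises a basic question: how much regret is really caused by the memory of the channels, and how long can that memory be before logarithmic regret is lost?

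We answer this question for channels whose evolution does not depend on the player's actions. Our main result, Theorem~\ref{th:single}, makes no probabilistic assumption. Divide time into steps of length $2^m$. Let $D_i(m)$ be the largest distance between the rewards accumulated within step $m$ by arm $i$ and by a reference arm $j$. Then, simultaneously for every $j$, the regret of our algorithm against $j$ is at most a constant times
\[
\sum_{2^m\le n}\ \inf_{\rho>0}\Big\{\rho+\sum_{i\ne j}\frac{2^m}{\rho+D_i(m-1)}\Big\},\qquad D_i(-1)=0 .
\]
The direction of the separation is irrelevant. A long burst in which the best channel performs badly reduces this bound, and only long ties are expensive.

Averaging over the channel law gives the following results for $K=1$. They are attained by one algorithm, without tuning. Here $\Delta$ is a lower bound on the gap between the best mean and the others.
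\begin{itemize}
\item If the autocovariance is at most $\gamma$, the minimax regret for fixed $N,\Delta$ is $\Theta\big(\ln n+\sum_{l\le n}\gamma(l)/\sqrt l\big)$. Logarithmic regret thus survives long-range dependence, up to decay $l^{-1/2}$, or Hurst exponent $3/4$.
\item For Markov or hidden Markov channels with bias at most $C$, the minimax regret is
\[
\Theta\Big(\min\Big\{\sqrt{Nn},\ \frac N\Delta\ln\Big(2+\frac{n\Delta^2}N\Big)+\sqrt{\frac{NC}\Delta}\Big\}\Big)
\]
with universal constants. One may take $C$ to be twice the mixing time.
\item On any fixed reward sequence in which one arm eventually leads linearly, the regret is $O(\ln n)$.
\end{itemize}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:form} states the model. Sections~\ref{sec:single} and~\ref{sec:multi} give the algorithm and its analysis for single and multiple plays. Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:concl} concludes.

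\section{Related Work}\label{sec:rel}
Lai and Robbins~\cite{LR} showed that logarithmic regret is optimal for i.i.d.\ rewards, and Auer \emph{et al.}~\cite{ACF} obtained it uniformly over time. For restless Markov arms, Tekin and Liu~\cite{TL} and Liu \emph{et al.}~\cite{LLZ} achieved logarithmic weak regret given bounds on eigenvalue gaps, whose inverses multiply $\ln n$. Without such knowledge, \cite{DGK} and~\cite{LLZ} lose a divergent factor. Hira \emph{et al.}~\cite{Hira} recently treated hidden states. They obtain $O(\ln n)$ given a bound on the bias, and prove that otherwise rarely switching algorithms must exceed that order in their model. These works allow the active and passive transitions to differ, which we do not. Ortner \emph{et al.}~\cite{Ortner} study the stronger benchmark of the best dynamic policy.

Beyond Markov chains, Gr\"unew\"alder and Khaleghi~\cite{GK} obtained logarithmic weak regret for $\varphi$-mixing arms whose coefficients have a known finite sum. Zadorozhnyi \emph{et al.}~\cite{ZBC} allow slower, known polynomial mixing rates, with a change of regime at exponent $1/2$. Their coefficients control conditional expectations uniformly over the past, and their criterion counts suboptimal plays. We assume only a covariance bound. Under this assumption the number of suboptimal plays can be polynomial for every policy while the regret is logarithmic (Section~\ref{sec:disc}).

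For arbitrary reward sequences the minimax regret has order $\sqrt{Nn}$~\cite{ACFS,AB}. Tsallis-INF~\cite{ZS}, building on~\cite{WL}, is also logarithmic for i.i.d.\ rewards, and pays an additive square root for corruption. Its analysis needs the regret to dominate the gap-weighted number of suboptimal plays, up to a corruption budget. Our assumptions give no such inequality. When only the \emph{cumulative} rewards are linearly separated, Seldin and Slivkins~\cite{SS} obtained order $\ln^3n$. Pogodin and Lattimore~\cite{PL} obtained $\ln^2n\ln\ln n$, almost surely, together with an $O(\sqrt{Nn})$ worst case. Corollary~\ref{co:det} gives expected regret $O(\ln n)$ with the same worst case.

Several ingredients of our algorithm are known. The inverse-square sampling rule comes from~\cite{AB}, and the use of an exponential tail near probability one from~\cite{ZLW}. Unequal guarantees against different arms are studied in~\cite{Lat}. Negative regret terms for rarely played arms appear in~\cite{Corral,FGMZ}. What we add is a way to carry these terms forward as artificial gaps, to which the self-bounding argument of~\cite{WL,ZS} applies, and a proof that they grow with any separation between the arms.

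\section{Problem Formulation}\label{sec:form}
There are $N\ge2$ arms, and arm $i$ has reward $r_i(t)\in[0,1]$ in slot $t=1,2,\dots$. The reward array is either fixed, or random and independent of the player's randomization. For Markov channels this means that the active and passive transition matrices coincide, as in the spectrum access model simulated in~\cite{DGK}.

In slot $t$ the player selects a set $A_t$ of $K<N$ arms and observes their rewards. The regret against a set $J$ of $K$ arms is
\[
R_J(n)=\E\sum_{t=1}^n\Big(\sum_{j\in J}r_j(t)-\sum_{i\in A_t}r_i(t)\Big).
\]
For random arrays we consider two conditions, each involving means $\mu_1,\dots,\mu_N\in[0,1]$. Neither requires the arms to be independent.

\emph{Covariance at most $\gamma$.} Here $\gamma:\{1,2,\dots\}\to[0,1]$ is non-increasing. For all $i$ and all $t,l\ge1$,
\begin{equation}\label{eq:cov}
\E r_i(t)=\mu_i,\qquad \mathrm{Cov}\big(r_i(t),r_i(t+l)\big)\le\gamma(l).
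\end{equation}

\emph{Bias at most $C$.} Here $C\ge1$, and the rewards are adapted to a filtration $(\mathcal F_t)$. For all $i$ and all $t,v\ge0$,
\begin{equation}\label{eq:bias}
\Big|\E\Big[\sum_{s=t+1}^{t+v}(r_i(s)-\mu_i)\,\Big|\,\mathcal F_t\Big]\Big|\le C .
\end{equation}
Independent Markov or hidden Markov arms with mixing time at most $\tau$ satisfy \eqref{eq:bias} with $C=2\tau$. Indeed, their total variation distance from stationarity after $s$ slots is at most $2^{-\lfloor s/\tau\rfloor}$.

Under either condition, let $J^*$ consist of the $K$ arms of largest mean. For $i\notin J^*$ put $\Delta_i=\min_{j\in J^*}\mu_j-\mu_i$, and assume $\Delta_i\ge\Delta>0$. We write $R(n)=R_{J^*}(n)$. This is the regret of~\cite{DGK} when $\E r_i(t)=\mu_i$, and differs from it by at most $KC$ under \eqref{eq:bias}.

The letter $c$ denotes positive constants that depend only on $K$ and may change from line to line.

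\section{Analysis for Single Arm Selection}\label{sec:single}
In this section $K=1$ and $J=\{j\}$. We keep the symbols $K$ and $J$ in the arguments that Section~\ref{sec:multi} reuses.

\subsection{The BEE Algorithm}
\emph{Step} $m\ge0$ consists of the $B_m=2^m$ slots $2^m,\dots,2^{m+1}-1$. Each arm has a \emph{handicap} $x_i$ and is played with probability $f(x_i)$, where
\[
f(x)=\begin{cases}1-\frac12e^{2x},&x\le0,\\[2pt] \frac12(1+x)^{-2},&x\ge0.\end{cases}
\]
This function is continuously differentiable and decreases strictly from $1$ to $0$. The number $\lambda$ in Algorithm~\ref{alg} therefore exists and is unique.

Estimated losses raise an arm's handicap. When the handicap exceeds twice the arm's \emph{balance} $u_i$, part of it is moved into the balance. This costs little when the arm is rarely played, and it lowers the regret against that arm. In later steps the balance is paid back as a \emph{credit} $b_i$, which acts as an artificial gap.

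\begin{algorithm}[ht]
\caption{Banked Exploration and Exploitation (BEE)}\label{alg}
\begin{algorithmic}[1]
\For{$m=0,1,2,\dots$}
\State $B=B_m$, \ $\eta=B^{-1/2}$
\State For all $i$: \ $b_i=b_i(m)=\frac1{20}\sum_{l<m}U_i(l)/(m-l)^2$, \ $y_i=u_i=\eta b_i$
\For{each slot $t$ of step $m$}
\State Find $\lambda$ with $\sum_if(y_i-\lambda)=K$; set $x_i=y_i-\lambda$ and $p_i=f(x_i)$
\State Play a set $A_t$ of $K$ arms that contains each $i$ with probability $p_i$\label{line:play}
\State For all $i$: \ $\hat\ell_i=(1-r_i(t))\,\I\{i\in A_t\}/p_i$, \ $\beta_i=\max\{x_i/2-u_i,0\}$
\State For all $i$: \ $u_i\leftarrow u_i+\beta_i$, \ $y_i\leftarrow x_i+\eta(\hat\ell_i+b_i/B)-\beta_i$
\EndFor
\State For all $i$: \ $U_i(m)=\min\{u_i/\eta,B\}$
\EndFor
\end{algorithmic}
\end{algorithm}

Note that $0\le b_i(m)\le B_m$. The algorithm solves one monotone scalar equation per slot and stores $O(N\ln n)$ numbers.

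\subsection{Regret Analysis}
Let $S_i(m,v)$ be the sum of the first $v$ rewards of arm $i$ in step $m$. For $i\notin J$, define the \emph{separation} and its discounted history by
\begin{equation}\label{eq:D}
D_i(m)=\max_{0\le v\le B_m}|S_j(m,v)-S_i(m,v)|,\qquad
\bar D_i(m)=\sum_{l<m}\frac{D_i(l)}{(m-l)^2}.
\end{equation}
In particular, $\bar D_i(m)\ge D_i(m-1)$ for $m\ge1$.

\begin{theorem}\label{th:single}
For every fixed reward array, every $J=\{j\}$ and every $n$, BEE satisfies
\begin{equation}\label{eq:main}
R_J(n)\le c\sum_{m:\,B_m\le n}W_m,\qquad
W_m=\inf_{\rho>0}\Big\{\rho+\sum_{i\notin J}\frac{B_m}{\rho+\bar D_i(m)}\Big\}.
\end{equation}
\end{theorem}

The proof rests on one elementary fact and two lemmas. Define the positive convex functions $F(x)=\int_x^\infty f$ and $H(x)=\int_{-\infty}^x(1-f)$.

\begin{fact}\label{fa:f}
For every real $x$:
\begin{enumerate}
\item[(a)] $|f'(x)|/f(x)\le4\min\{\sqrt{f(x)},\,1-f(x)\}$.
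\item[(b)] $|f'(x+s)|\le e^6|f'(x)|$ if $s\ge0$ and either $x\ge0$ or $s\le3$.
\item[(c)] $F(x)+xf(x)\le\sqrt{2f(x)}$ and $H(x)-x(1-f(x))\le\sqrt{1-f(x)}$.
\end{enumerate}
\end{fact}
\begin{IEEEproof}
For $x\ge0$ we have $f\le1/2$ and $|f'|/f=2\sqrt{2f}$. For $x\le0$ we have $f\ge1/2$ and $|f'|=2(1-f)$. This gives (a).

Part (b) holds because $|f'|$ decreases on $[0,\infty)$, and $|f'(x)|\le e^{2x}$ with equality for $x\le0$.

Both left sides in (c) have derivative $xf'(x)$. They are therefore largest at $0$, where they equal $1/2$ and $1/4$. This proves the first bound for $x\le0$ and the second for $x\ge0$. In the remaining cases the left sides are $(1+2x)/(2(1+x)^2)\le1/(1+x)$ and $e^{2x}(1-2x)/4\le e^x/2$.
\end{IEEEproof}

The first lemma shows that banking pays for the use of credit. Put $b_J=\sum_{k\in J}b_k$, $c_1=\max\{16e^6,K+5\}$, and
\[
\Lambda_m=\max\Big\{\sum_{i\notin J}\big(c_1\sqrt{B_mp_i}-b_i(m)p_i\big):\ p\in[0,1]^N,\ \sum_ip_i\le K\Big\}\ \ge0 .
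\]

\begin{lemma}\label{le:step}
Condition on the history before step $m$, and let $1\le v\le B_m$. The expected regret against $J$ in the first $v$ slots of the step is at most
\[
\frac52\,b_J(m)+2\Lambda_m-\frac1{2\eta}\,\E\sum_{k\in J}u_k ,
\]
where $u_k$ is the balance after these slots.
\end{lemma}
\begin{IEEEproof}
Let $\chi_i=\I\{i\in J\}$ and
\[
\Phi(x)=\sum_{i\notin J}F(x_i)+\sum_{k\in J}H(x_k)\ge0 .
\]
Then $\partial_i\Phi=\chi_i-f(x_i)$. The convex function $\lambda\mapsto\Phi(y-\lambda\mathbf 1)$ has derivative $\sum_if(y_i-\lambda)-K$, so passing from $y$ to $x$ never increases $\Phi$. In any slot write
\[
\sigma=\sum_{i\notin J}\sqrt{p_i},\qquad d=b_J-\sum_{i\notin J}p_ib_i\ \ge\ \sum_i(\chi_i-p_i)b_i .
\]
Three relations will be used:
\begin{equation}\label{eq:three}
\sum_i(\chi_i-p_i)=0,\qquad \sum_{k\in J}(1-p_k)=\sum_{i\notin J}p_i\le\min\{\sigma,\sigma^2\},\qquad d+c_1\sqrt B\,\sigma\le b_J+\Lambda_m .
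\end{equation}

\emph{Initial value.} In the first slot $x=\eta b-\lambda\mathbf 1$. Denote the values of $d,\sigma$ there by $d_1,\sigma_1$. By Fact~\ref{fa:f}(c) and \eqref{eq:three},
\[
\Phi(x)\le\sum_i(\chi_i-p_i)x_i+(K+2)\sigma_1\le\eta d_1+(K+2)\sigma_1 .
\]

\emph{Adding losses.} Let $z_i=\eta(\hat\ell_i+b_i/B)\ge0$, and let $\E_t$ be expectation given the history before the slot. Then $\E_t\hat\ell_i=1-r_i(t)$ and $\E_tz_i^2\le4\eta^2/p_i$. If $x_i<0$, then $p_i>1/2$ and hence $z_i\le3$. Taylor's formula, Fact~\ref{fa:f}(a,b) and \eqref{eq:three} give
\begin{align*}
\E_t\Phi(x+z)-\Phi(x)
&\le\sum_i(\chi_i-p_i)\E_tz_i+2e^6\eta^2\sum_i\frac{|f'(x_i)|}{p_i}\\
&\le-\eta\sum_i(\chi_i-p_i)r_i(t)+\frac{\eta d}B+16e^6\eta^2\sigma\\
&\le-\eta\sum_i(\chi_i-p_i)r_i(t)+\frac\eta B(b_J+\Lambda_m).
\end{align*}
The sum in the last line is the conditional regret of the slot.

\emph{Banking.} Now pass from $x+z$ to $x+z-\beta$. If $\beta_i>0$, the new balance is $u_i=x_i/2\ge\beta_i$. Coordinate $i$ thus decreases by $\beta_i$ while staying in $[u_i,\infty)$.

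For $i\in J$, this lowers $\Phi$ by at least $\beta_i/2$. Over the $v$ slots the decrease is at least $(u_i-\eta b_i)/2$.

For $i\notin J$, it raises $\Phi$ by at most $\beta_if(u_i)$. Let $w$ be the balance after the first slot. That slot contributes at most $wf(w)\le F(w)$. The later slots together contribute at most $\int_w^\infty f=F(w)$. With $x_i,p_i$ taken in the first slot, $w\ge\max\{x_i,0\}/2$, so $2F(w)=1/(1+w)\le3\sqrt{p_i}$. The arms outside $J$ therefore raise $\Phi$ by at most $3\sigma_1$ in total.

Add these estimates and use $\Phi\ge0$. Then $\eta$ times the expected regret is at most
\[
\eta d_1+(K+5)\sigma_1+\eta(b_J+\Lambda_m)-\frac12\E\sum_{k\in J}(u_k-\eta b_k).
\]
By \eqref{eq:three}, the first two terms total at most $\eta(b_J+\Lambda_m)$.
\end{IEEEproof}

The second lemma shows that two arms are unlikely to separate unless one of them acquires a comparable balance.

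\begin{lemma}\label{le:sep}
For $i\notin J$ let $Y_i(m)=\sqrt{B_m}+\max_{k\in J\cup\{i\}}U_k(m)$. Then $D_i(m)\,\E[1/Y_i(m)]\le c$.
\end{lemma}
\begin{IEEEproof}
Assume $D=D_i(m)>0$, and number the slots of the step $1,\dots,B$. One slot changes the distance in \eqref{eq:D} by at most $1$. We can therefore fix a deterministic $v\le B-1$ at which that distance is at least $D-1$.

Let $u^*$ be the largest final balance in $J\cup\{i\}$. For $a\ge0$ and $k\in J\cup\{i\}$, put
\[
M_k=\eta\sum_{t=1}^v\big(\hat\ell_k(t)-1+r_k(t)\big)\I\{x_k(t)\le2a\}.
\]
The summands are martingale differences, so
\begin{equation}\label{eq:M}
\E M_k^2\le\eta^2v/f(2a)\le2(1+2a)^2 .
\end{equation}

Suppose that $u^*\le a$. The banking rule then gives $x_k(t)\le2a$ throughout the step, for all $k\in J\cup\{i\}$. Let $u_k^v\in[\eta b_k,a]$ be the balance after slot $v$. Summing the updates gives
\begin{equation}\label{eq:unroll}
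x_k(v+1)=\zeta-\eta S_k(m,v)+M_k+o_k,\qquad o_k=\eta b_k(2+v/B)-u_k^v\in[-a,2a],
\end{equation}
where $\zeta$ does not depend on $k$.

In slot $v+1$ we have $1-p_j\ge p_i\ge f(2a)$, since $K=1$. Hence $x_j\ge-\ln(1+2a)\ge-2a$. The same holds for $x_i$, so $|x_i-x_j|\le4a$. By \eqref{eq:unroll},
\begin{equation}\label{eq:close}
\eta D\le1+7a+|M_i|+|M_j|\qquad\text{on }\{u^*\le a\}.
\end{equation}
Markov's inequality for the square of the right side, with \eqref{eq:M}, gives $\PP(u^*\le a)\le c(1+a)^2/(\eta D)^2$. Consequently
\[
\E\frac1{1+u^*}=\int_0^1\PP\Big(u^*\le\frac1s-1\Big)ds\le\int_0^\infty\min\Big\{1,\frac c{(s\eta D)^2}\Big\}ds\le\frac c{\eta D}.
\]
Finally, $1/Y_i(m)\le\eta/(1+u^*)+1/B$ and $D\le B$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:single}]
Let slot $n$ lie in step $m^*$. Since $\sum_{s\ge1}s^{-2}\le2$,
\[
\sum_{m\le m^*}b_k(m)\le\frac1{10}\sum_{m<m^*}U_k(m).
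\]
Sum Lemma~\ref{le:step} over the steps. Use $u_k/\eta\ge U_k(m)$ for $m<m^*$, and drop the negative term for $m=m^*$. The negative terms then total at most $-5\,\E\sum_{m\le m^*}b_J(m)$, so
\begin{equation}\label{eq:tel}
R_J(n)\le2\sum_{m\le m^*}\E[\Lambda_m-b_J(m)].
\end{equation}

Fix $m$ and $\rho>0$, and let $h_i=\sqrt{B_m}+b_i(m)+b_J(m)/K$. Every feasible $p$ has $p_i\le\sqrt{p_i}$ and $\sum_ip_i\le K$. Thus
\begin{equation}\label{eq:Lam}
\Lambda_m-b_J(m)\le K\rho+\sum_{i\notin J}\max_{q\ge0}\big\{(c_1+1)\sqrt{B_mq}-(\rho+h_i)q\big\}
\le K\rho+c\sum_{i\notin J}\frac{B_m}{\rho+h_i}.
\end{equation}
Let $w_l=(m-l)^{-2}$. The definition of the credits gives $\sum_{l<m}w_lY_i(l)\le20Kh_i$. By the Cauchy--Schwarz inequality,
\[
\bar D_i(m)^2\le20Kh_i\sum_{l<m}w_l\frac{D_i(l)^2}{Y_i(l)} .
\]
Divide by $h_i$, take expectations and apply Lemma~\ref{le:sep}. This yields $\bar D_i(m)\,\E[1/h_i]\le c$, and hence
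\[
\E\frac1{\rho+h_i}\le\frac c{\rho+\bar D_i(m)} .
\]
Substitute this into \eqref{eq:Lam}, take the infimum over $\rho$, and use \eqref{eq:tel}.
\end{IEEEproof}

\subsection{Corollaries}
Let $T$ be any set of arms outside $J$. Taking $\rho=\sqrt{B_m|T|}$, or $\rho\downarrow0$ if $T$ is empty, gives
\begin{equation}\label{eq:T}
W_m\le2\sqrt{B_m|T|}+\sum_{i\notin J\cup T}\frac{B_m}{\bar D_i(m)} .
\end{equation}
For a random array we apply Theorem~\ref{th:single} conditionally on the array, so $T$ may depend on it.

\begin{corollary}\label{co:det}
On every reward array, $R_J(n)\le c\sqrt{Nn}$. If the array is fixed and
$\delta_i=\liminf_{n}\frac1n\sum_{t\le n}(r_j(t)-r_i(t))>0$ for all $i\ne j$, then
\[
\limsup_{n\to\infty}\frac{R_J(n)}{\ln n}\le c\sum_{i\ne j}\frac{\ln^2(2/\delta_i)}{\delta_i}.
\]
If these lower limits are limits, the factors $\ln^2(2/\delta_i)$ can be omitted.
\end{corollary}
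\begin{IEEEproof}
For the first claim, let $T$ contain all arms outside $J$. For the others, let $T$ be empty.

For large $m$, $\sum_{l<m}D_i(l)\ge\delta_iB_m/2$. With $k=\lceil\log_2(4/\delta_i)\rceil$, the terms $l<m-k$ total at most $2^{m-k}\le\delta_iB_m/4$. Hence $\bar D_i(m)\ge\delta_iB_m/(4k^2)$. If the limit exists, then $D_i(m-1)\ge\delta_iB_m/4$ for large $m$. Now sum \eqref{eq:T}.
\end{IEEEproof}

\textbf{Remark}: For stationary ergodic channels with a unique best mean, the last statement applies to almost every realization, however slowly the averages converge. The next two results average over realizations and hold uniformly over time.

\begin{corollary}\label{co:cov}
If the covariance is at most $\gamma$, then for all $n$,
\[
R(n)\le c\sum_{i\notin J^*}\Big(\frac{\ln 2n}{\Delta_i}+\frac1{\Delta_i^2}\sum_{l=1}^n\frac{\gamma(l)}{\sqrt l}\Big).
\]
\end{corollary}
\begin{IEEEproof}
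Take $J=J^*$. Let $V(B)$ bound the second moment of every sum of $B$ consecutive values of $r_k(t)-\mu_k$. For $m\ge1$ put $B=B_{m-1}$ and $T=\{i\notin J:D_i(m-1)<\Delta_iB/2\}$.

If $i\in T$, then $|S_k(m-1,B)-\mu_kB|>\Delta_iB/4$ for some $k\in J\cup\{i\}$. By Chebyshev's inequality, $\PP(i\in T)\le cV(B)/(\Delta_iB)^2$. Apply \eqref{eq:T} with $\sqrt{|T|}\le|T|$, and note that $W_0\le2\sum_{i\notin J}1/\Delta_i$. We obtain
\begin{equation}\label{eq:V}
R(n)\le c\sum_{i\notin J^*}\Big(\frac{\ln2n}{\Delta_i}+\sum_{B\le n}\sqrt B\min\Big\{1,\frac{V(B)}{\Delta_i^2B^2}\Big\}\Big),
\end{equation}
where $B$ runs over powers of two. Under \eqref{eq:cov} we may take $V(B)=B+2B\sum_{l<B}\gamma(l)$. The result follows from the geometric sums
\begin{equation}\label{eq:geo}
\sum_B\sqrt B\min\{1,a/B\}\le c\sqrt a\quad(a\ge1),\qquad\sum_{B>l}B^{-1/2}\le c/\sqrt l .
\end{equation}
\end{IEEEproof}

\begin{corollary}\label{co:bias}
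If the bias is at most $C$, then for all $n$ and all $n_0\ge C/\Delta$,
\[
R(n)\le c\Big(\sqrt{Nn_0}+\sum_{i\notin J^*}\frac{\ln(2+n/n_0)}{\Delta_i}\Big).
\]
\end{corollary}
\begin{IEEEproof}
Let $J^*=\{j\}$. The steps with $B_m\le4n_0$ contribute at most $c\sqrt{Nn_0}$. For any other step, put $B=B_{m-1}$, which is even, and $D_i=D_i(m-1)$. We claim that
\begin{equation}\label{eq:small}
\PP(D_i\le a)\le\Big(\frac{14a}{\Delta_iB}\Big)^2\qquad\text{for }a\ge C .
\end{equation}

Consider either half of step $m-1$, with slots $t+1,\dots,t+v$ and $v=B/2$. Let $X_s$ be the sum of $r_j-r_i$ over its first $s$ slots. Let $\theta$ be the first $s\le v$ with $|X_s|>2a$, or $v$ if there is none. Apply \eqref{eq:bias} to both arms at time $t$, and at time $t+s$ on each event $\{\theta=s\}$. This shows that $X_v-\Delta_iv$ and $X_v-X_\theta-\Delta_i(v-\theta)$ both have conditional mean in $[-2C,2C]$ given $\mathcal F_t$. Subtracting,
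\[
\Delta_i\E[\theta\mid\mathcal F_t]\le\E[X_\theta\mid\mathcal F_t]+4C\le2a+1+4C\le7a .
\]
Hence $\PP(\theta=v\mid\mathcal F_t)\le14a/(\Delta_iB)$. On $\{D_i\le a\}$ we have $\theta=v$ in both halves, which proves \eqref{eq:small}.

Take $T=\{i\ne j:D_i\le C\}$. By \eqref{eq:small} and Jensen's inequality, $\E\sqrt{|T|}\le14\sqrt N\,n_0/B$. Also,
\[
\E\frac{\I\{D_i>C\}}{D_i}\le\int_0^{1/C}\PP(D_i\le1/s)\,ds\le\frac{28}{\Delta_iB}.
\]
Thus \eqref{eq:T} gives $\E W_m\le cn_0\sqrt{N/B}+c\sum_{i\ne j}1/\Delta_i$. Sum this over $4n_0<B_m\le n$.
\end{IEEEproof}

\section{Analysis for Multi-Arm Selection}\label{sec:multi}
We now allow any $K<N$. We do not optimize the dependence of the constants on $K$.

\subsection{Algorithm Design}
Algorithm~\ref{alg} is unchanged. To implement line~\ref{line:play}, partition $[0,K)$ into consecutive intervals of lengths $p_1,\dots,p_N$, and draw $\xi$ uniformly from $[0,1)$. Play the arms whose intervals contain $\xi,\xi+1,\dots,\xi+K-1$. Since each $p_i<1$, these are $K$ distinct arms with the required marginals.

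\subsection{Regret Analysis}
For $i\notin J$, consider the difference between the two smallest of the $K+1$ numbers $S_k(m,v)$, $k\in J\cup\{i\}$. Let $D_i(m)$ be its maximum over $0\le v\le B_m$, and define $\bar D_i(m)$ as before. For $K=1$ this agrees with \eqref{eq:D}.

\begin{theorem}\label{th:multi}
With this definition, \eqref{eq:main} holds for every fixed reward array, every set $J$ of $K$ arms and every $n$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{le:step} and the deduction of Theorem~\ref{th:single} from the two lemmas were written for general $K$. They use only the marginals of $A_t$. In Lemma~\ref{le:sep}, one slot still changes the relevant difference by at most $1$, because each order statistic increases by an amount in $[0,1]$. So only \eqref{eq:close} needs to be replaced.

Work on $\{u^*\le a\}$ in slot $v+1$. Let $k_1,k_2$ have the largest and second largest handicaps in $J\cup\{i\}$. The probabilities of these $K+1$ arms sum to at most $K$, so
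\[
K(1-p_{k_2})\ge\sum_{k\in(J\cup\{i\})\setminus\{k_1\}}(1-p_k)\ge p_{k_1}\ge f(2a).
\]
Hence $x_{k_2}\ge-2a-\ln K$, and $x_{k_1}-x_{k_2}\le4a+\ln K$. Order statistics are $1$-Lipschitz in the maximum norm, so \eqref{eq:unroll} gives
\[
\eta D\le1+8a+\ln K+2\sum_{k\in J\cup\{i\}}|M_k| .
\]
By \eqref{eq:M}, the right side has second moment at most $c(1+a)^2$. This is all that the rest of Lemma~\ref{le:sep} uses.
\end{IEEEproof}

\subsection{Corollary}
\begin{corollary}
For every $K$, the bound $R_J(n)\le c\sqrt{Nn}$ and Corollary~\ref{co:cov} remain valid. If the bias is at most $C$, then
\[
R(n)\le c\sum_{i\notin J^*}\frac{\ln2n+\sqrt C}{\Delta_i}.
\]
\end{corollary}
\begin{IEEEproof}
Inequality \eqref{eq:T} is unchanged. In a step of length $B$, suppose that the totals of all arms $k\in J^*\cup\{i\}$ are within $\Delta_iB/4$ of $\mu_kB$. Then arm $i$ is the lowest by at least $\Delta_iB/2$. So the proof of \eqref{eq:V} also applies, and the first two claims follow.

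Under \eqref{eq:bias}, expand the square of a centered sum. Conditioning at each slot bounds its cross terms with all later slots by $2C$. We may thus take $V(B)=3CB$, and we conclude by \eqref{eq:V} and \eqref{eq:geo}.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}
Let $K=1$, $0<\Delta\le1/8$ and $n\ge N$. The \emph{minimax regret} of a class of instances is the infimum over policies of the supremum of $R(n)$ over the class. The policies may know $n$ and the class.

\subsection{Minimax Regret}
\begin{theorem}\label{th:cov}
For instances with covariance at most $\gamma$ and gaps at least $\Delta$, the minimax regret is
\[
\Theta\Big(\ln n+\sum_{l=1}^n\frac{\gamma(l)}{\sqrt l}\Big),
\]
with constants depending only on $N$ and $\Delta$. BEE attains this order.

Moreover, let $\gamma(l)=l^{-\alpha}$ with $0<\alpha<1/2$. The class contains one stationary instance, independent of $n$, on which every policy has regret $\Omega(n^{1/2-\alpha})$ when averaged over the position of the best arm.
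\end{theorem}

\begin{theorem}\label{th:bias}
For instances with bias at most $C$ and gaps at least $\Delta$, the minimax regret is
\[
\Theta\Big(\min\Big\{\sqrt{Nn},\ \frac N\Delta\ln\Big(2+\frac{n\Delta^2}N\Big)+\sqrt{\frac{NC}\Delta}\Big\}\Big),
\]
with universal constants. BEE attains this order. The lower bound already holds for independent, stationary, reversible chains with at most three states, even if the state of the played arm is observed.
\end{theorem}

We need a known fact and two lemmas. For $v\ge N$ put $\epsilon_v=\frac14\sqrt{N/v}$.

\begin{fact}[{\cite[Theorem 5.1 and its proof]{ACFS}}]\label{fa:iid}
Let one uniformly chosen arm have i.i.d.\ Bernoulli$(\frac12+\epsilon_v)$ rewards, and let the others have i.i.d.\ Bernoulli$(\frac12)$ rewards, all independent. Then every policy has expected regret at least $\sqrt{Nv}/20$ in the first $v$ slots.
\end{fact}

The first lemma is the standard bound for independent rewards.

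\begin{lemma}\label{le:iid}
On i.i.d.\ Bernoulli instances with gaps at least $\Delta$, every policy has worst-case regret
\[
R^*\ge c\min\Big\{\sqrt{Nn},\ \frac N\Delta\ln\Big(2+\frac{n\Delta^2}N\Big)\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
Take $v=\min\{n,\lfloor N/(16\Delta^2)\rfloor\}\ge N$, so that $\epsilon_v\ge\Delta$. Fact~\ref{fa:iid} gives $R^*\ge c\min\{\sqrt{Nn},N/\Delta\}$. This suffices if $n\Delta^2/N\le64$.

Otherwise put $w=R^*\Delta/N$. Give arm $1$ mean $\frac12+\Delta$ and the others mean $\frac12$. Some arm $i\ne1$ is played at most $2R^*/(N\Delta)$ times in expectation. Raise its mean to $\frac12+2\Delta$. Each play of $i$ contributes divergence $-\frac12\ln(1-16\Delta^2)\le10\Delta^2$, so the laws $P,P'$ of the two histories satisfy $\mathrm{KL}(P,P')\le20w$.

Apply the inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ \cite[Theorem 14.2]{LS} to the event that arm $1$ is played at most $n/2$ times. It gives $2R^*\ge\frac14n\Delta e^{-20w}$. Hence $e^{21w}\ge we^{20w}\ge n\Delta^2/(8N)$, which proves the claim.
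\end{IEEEproof}

The second lemma hides a near tie inside an instance with a large gap. Let $g(t)\in[\frac12,1]$ be determined by a process $Z$. Place the best arm uniformly at random, independently of $Z$. Given $Z$, all rewards are independent: Bernoulli$(g(t))$ for the best arm and Bernoulli$(\frac12)$ for the others.

\begin{lemma}\label{le:tie}
Let $E_k$ be disjoint events determined by $Z$. Suppose that on $E_k$ we have $g(t)=\frac12+\epsilon_{v_k}$ for all $t\le v_k$, where $N\le v_k\le n$. Then every policy has regret at least $\sum_k\PP(E_k)\sqrt{Nv_k}/20$. This remains true if the player is told whenever the arm it has played had conditional mean $1$.
\end{lemma}
\begin{IEEEproof}
Condition on $Z$ and on the position of the best arm. Each action is then independent of the rewards in its own slot. Since $g\ge\frac12$, every slot has nonnegative expected regret. On $E_k$, the first $v_k$ slots are exactly the problem of Fact~\ref{fa:iid}, and the extra signal does not occur in them.
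\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:cov}]
Corollary~\ref{co:cov} is the upper bound. Lemma~\ref{le:iid} supplies the term $\ln n$ in the lower bound, and also covers $n<2N$. Assume therefore that $n\ge2N$.

\emph{Construction.} Let $k_0$ be the least $k$ with $2^{k-1}\ge N$, and let $L\ge k_0$ be the greatest $k$ with $2^{k-1}\le n$. Put
\[
q_k=\tfrac14\big(\gamma(2^k)-\gamma(2^{k+1})\big)\quad(k_0\le k<L),\qquad q_L=\tfrac14\gamma(2^L).
\]
Then $\sum_{k'\ge k}q_{k'}=\gamma(2^k)/4$. \emph{Layer} $k$ cuts time into blocks of length $2^k$ with a uniform offset, and switches each block on with probability $q_k$. All these choices are independent, and together they form $Z$.

Set $g(t)=1$ if no layer is on at $t$. Otherwise set $g(t)=\frac12+\epsilon_{2^{k-1}}$, where $k$ is the highest layer that is on. The instance is stationary. Since $\PP(g(t)=1)\ge3/4$, its gaps are at least $3/8$.

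\emph{Covariance.} Fix $l\ge1$, and define $\tilde g$ like $g$ using only the layers with $2^k\le l$. Given the offsets, $\tilde g(t)$ and $\tilde g(t+l)$ depend on disjoint sets of blocks, and their laws do not depend on the offsets. They are therefore independent. Also,
\[
\E|g(t)-\tilde g(t)|\le\sum_{k:\,2^k>l}q_k\le\gamma(l)/4 .
\]
Replacing $g$ by $\tilde g$ in one argument at a time gives $|\mathrm{Cov}(g(t),g(t+l))|\le\gamma(l)/2$. By conditional independence, the rewards of the best arm have the same covariance. So \eqref{eq:cov} holds.

\emph{Regret.} Let $E_k$ be the event that, throughout the first $2^{k-1}$ slots, layer $k$ is on and all higher layers are off. These events are disjoint. With probability at least $1/2$, those slots lie in a single block of layer $k$. They meet at most two blocks of each higher layer, so all higher layers are off with probability at least $1/2$. Thus $\PP(E_k)\ge q_k/4$, and Lemma~\ref{le:tie} gives regret at least $\frac1{80}\sum_kq_k2^{k/2}$. On the other hand,
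\[
\sum_{2^{k_0}\le l\le n}\frac{\gamma(l)}{\sqrt l}\le\sum_{k=k_0}^L2^{k/2}\gamma(2^k)=4\sum_{k=k_0}^L2^{k/2}\sum_{k'\ge k}q_{k'}\le14\sum_{k=k_0}^Lq_k2^{k/2}.
\]
The omitted terms have $l<4N$ and total at most $4\sqrt N$, which the term $\ln n$ absorbs.

\emph{A fixed instance.} For $\gamma(l)=l^{-\alpha}$, use all layers $k\ge k_0$, with $q_k=(1-2^{-\alpha})2^{-\alpha k}/4$. Almost surely only finitely many layers are on in each slot, so $g$ is well defined. The estimates of the gap, the covariance and $\PP(E_k)$ are unchanged. For each $n\ge2N$, the single event $E_L$ gives regret $\Omega(n^{1/2-\alpha})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:bias}]
For the upper bound, combine Corollary~\ref{co:det} with Corollary~\ref{co:bias} at $n_0=\max\{N/\Delta^2,C/\Delta\}$.

For the lower bound, let $v=\min\{n,\lceil C/\Delta\rceil\}$. In view of Lemma~\ref{le:iid}, it suffices to force regret $c\sqrt{Nv}$. If $v<N$, that lemma already does so. Assume $v\ge N$.

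Let $Z(1)$ be Bernoulli$(2\Delta)$. In each later slot, redraw $Z$ from this law with probability $1/C$, and otherwise keep it. Set $g(t)=1$ when $Z(t)=1$, and $g(t)=\frac12+\epsilon_v$ when $Z(t)=0$. The gaps are at least $\Delta$. The bias is at most $\sum_{s\ge0}(1-1/C)^s=C$.

The pair formed by $Z(t)$ and the reward of the best arm is a stationary three-state chain. It is reversible because $Z$ is reversible and rewards are drawn afresh given $Z$. Finally,
\[
\PP\big(Z(1)=\dots=Z(v)=0\big)=(1-2\Delta)(1-2\Delta/C)^{v-1}\ge\tfrac34e^{-4}.
\]
Lemma~\ref{le:tie} completes the proof. Its extra signal corresponds to observing the third state.
\end{IEEEproof}

\subsection{Discussion}\label{sec:disc}
First, the usual method of counting suboptimal plays cannot give Corollary~\ref{co:cov}. The fixed instance above is defined for every $\alpha>0$. On $E_L$, Fact~\ref{fa:iid} forces at least $2^{L-1}/5$ suboptimal plays in expectation. Averaged over the position of the best arm, every policy therefore makes $\Omega(n^{1-\alpha})$ such plays. For $1/2\le\alpha<1$ this is polynomial, although the regret of BEE is logarithmic.

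Second, stationary quantities alone cannot control the regret. Take $N=2$, $\Delta=1/8$ and $C=n$ in the last construction. All stationary probabilities are at least $3/16$ and the gap is at least $1/8$, yet every policy has regret $\Omega(\sqrt n)$. The constants in~\cite{DGK} use an estimate of the bias by rewards and stationary probabilities alone (Lemma~2 there), which does not hold in general. For example, a symmetric two-state chain with distinct rewards and flip probability $\varepsilon$ has bias of order $1/\varepsilon$. The constant $C_P$ of~\cite{DGK} should be read as a bound on the true bias. Theorem~\ref{th:bias} shows how much of that paper's aim can be achieved: the bias can be removed from the algorithm and from the coefficient of $\ln n$, and it must remain in an additive square root.

\section{Conclusion}\label{sec:concl}
We have studied weak regret for restless channels that do not react to the secondary user. The BEE algorithm needs no knowledge of the channels, and its regret on each reward sequence is controlled by how far the arms separate. For single plays it is minimax optimal in order for every covariance profile and every bias bound. For multiple plays it satisfies the same covariance bound and again pays only additively for bias. Our proofs do not cover reactive channels, and we have not determined the best numerical constants or the optimal dependence on $K$.

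\end{document}
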